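# STATIONARITY IS ALREADY HARD: PPAD-HARDNESS OF STOP-GRADIENT ACTION-CONDITIONED SELF-PREDICTION WITH NONREVERSIBLE DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action-conditioned self-prediction trains an encoder against its own future outputs and blocks the gradient through the target. For symmetric transition kernels this update is a gradient flow, so stationary points are easy to find even though global optimization is NP-hard. We show that without symmetry the stationary points themselves become hard. Our setting is tabular, with centered and whitened features and optimal linear predictors. We prove that finding any stationary point to inverse polynomial accuracy, stable or not, is PPAD-hard in the worst case. One environment with polynomially many actions is hard at all nontrivial representation dimensions at once. Its kernels are strictly positive, doubly stochastic, and rapidly mixing, and stationary points exist at every dimension. The problem is PPAD-complete for an even number of states when the learner may choose the dimension. With only two actions and a growing prescribed dimension, it is PPAD-hard to find a stationary point that is also stable up to an inverse polynomial tolerance. Restoring the gradient through the target makes stationarity attainable in polynomially many steps.

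## 1 INTRODUCTION

Many reinforcement learning agents learn their features by predicting the features of the next state from the current features and the action (Schwarzer et al., 2021; Khetarpal et al., 2024). Following BYOL (Grill et al., 2020), they treat the target as a constant during differentiation. The resulting update need not descend any loss, and training can settle only where the update vanishes. A basic question is therefore whether such a point can be found efficiently, by this update or by any other method.

Tang et al. (2023) and Khetarpal et al. (2024) analyze the update for symmetric kernels, where a trace objective increases along every trajectory. Anonymous (2026) proves that approximating the maximum of this objective to inverse polynomial accuracy is NP-hard, even for rapidly mixing kernels and at every fixed dimension. That lower bound leaves local training intact, because stationary points of a smooth objective remain easy to find. Symmetry, however, requires each action to be as likely to undo a transition as to make it. Without symmetry the trace argument is unavailable. It has been unclear whether a better analysis, a better optimizer, or a wider encoder could restore an efficient guarantee.

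In this paper, we show that none of these can do so for whitened features, unless all problems in PPAD can be solved in polynomial time. The main difficulty is that a reduction must control every stationary point. At large dimensions, topology generically forces exponentially many of them, and a single easy saddle would defeat the reduction. We construct a vector field that confines all stationary subspaces to small neighborhoods of coordinate subspaces. Near each of these, the field is degenerate along the arcs that leave a cut in a fixed directed graph. We give every variable of a circuit a strongly connected set of arcs, so every cut carries the entire circuit. Our contributions are the following.

(1) We construct positive, rapidly mixing kernels, with polynomially many actions, for which finding any stationary representation to inverse polynomial accuracy is PPAD-hard. The same kernels on $n$ states are hard at every dimension $1\le d\le n-2$ (Theorem 5). For even $n$, the problem is PPAD-complete when $d=1$ or when the learner chooses $d$ (Corollary 6).

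(2) We prove hardness with two actions at dimension $d=(n-1)/2$, for stationary points that are stable up to an inverse polynomial tolerance. Such points exist in the hard instances (Theorem 7).

(3) We identify the source of the hardness. A standard ascent argument finds stationary points for symmetric kernels or with the full gradient (Proposition 8). With a single action, invariant subspaces are stationary.

## 2 Preliminaries

**Markov dynamics.** There are $n\ge3$ states and $m$ equally weighted actions with rational, doubly stochastic kernels $T_1,\dots,T_m$. Source states are uniform. The kernels need not be symmetric. Each preserves the centered space $\mathbf 1^\perp$, which has dimension $N=n-1$.

We call a family *regular* if all entries are at least $1/(4n)$ and each restriction $T_a|_{\mathbf 1^\perp}$ is within $1/4$ of $I/2$ in operator norm. Every step then contracts centered functions by a factor of at most $3/4$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $[A,B]=AB-BA$, and $\circ$ for the entrywise product.

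**Stop-gradient prediction.** An encoder $\Phi\in\mathbb R^{n\times d}$ is centered and whitened if $\Phi^\top\mathbf 1=0$ and $\Phi^\top\Phi=I_d$. The loss averages $\|\Phi_SW_a-\mathrm{sg}(\Phi_{S'})\|^2$ over transitions, where $\mathrm{sg}$ blocks differentiation. The optimal predictors are $W_a=\Phi^\top T_a\Phi$. For regular families their singular values are at least $1/4$, so they cannot collapse. Up to a time scale, the BYOL-AC dynamics of Khetarpal et al. (2024) are

$$\dot\Phi=V(\Phi)=\frac1m\sum_{a=1}^m(T_a\Phi-\Phi W_a)W_a^\top,\qquad W_a=\Phi^\top T_a\Phi. \tag{1}$$

This flow preserves centering and whitening. The dimension $d=n-1$ uses the whole centered space and is trivially stationary, so we consider $1\le d\le n-2$.

A rational matrix $\Phi$ is *$\varepsilon$-stationary* if $\|\Phi^\top\mathbf 1\|$, $\|\Phi^\top\Phi-I\|$, and $\|V(\Phi)\|$ are all at most $\varepsilon$. For small $\varepsilon$, exact centering and whitening change $\Phi$ and $V(\Phi)$ by at most $\mathrm{poly}(n)\varepsilon$. Our decoders tolerate inverse polynomial errors, so the proofs assume exact feasibility.

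**Subspace dynamics.** View $P=\Phi\Phi^\top$ as an orthogonal projection on $\mathbf 1^\perp\cong\mathbb R^N$. For symmetric $A$, let $\Pi_P(A)=AP+PA-2PAP$. The map $\Pi_P$ is the orthogonal projection onto the tangent space of the Grassmannian at $P$. Equation 1 becomes

$$\dot P=\Pi_P(\mathcal T(P)),\qquad \mathcal T(P)=\frac1m\sum_aT_aPT_a^\top,\qquad \|[\mathcal T(P),P]\|=\sqrt2\,\|V(\Phi)\|. \tag{2}$$

For symmetric $A$ and $B$, direct multiplication gives

$$\langle[A,P],[B,P]\rangle=\langle\Pi_P(A),B\rangle,\qquad [AP+PA,P]=[A,P]. \tag{3}$$

If $P_0$ is another projection and $\Delta=P-P_0$, then $\Delta^2=\Delta-P_0\Delta-\Delta P_0$. Hence the part of $\Delta$ that is block diagonal with respect to $P_0$ is

$$\Delta-\Pi_{P_0}(\Delta)=(I-2P_0)\Delta^2. \tag{4}$$

**Proposition 1 (Existence).** *If $n$ is even, an exactly stationary representation exists at every dimension.*

*Proof.* For odd $N$, the Grassmannian of $d$-planes in $\mathbb R^N$ has Euler characteristic $\binom{(N-1)/2}{\lfloor d/2\rfloor}\neq0$. By the Poincaré–Hopf theorem, the field in equation 2 has a zero. □

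**Total search problems.** When solutions always exist and can be checked efficiently, NP-hardness would imply NP = coNP (Megiddo & Papadimitriou, 1991). We therefore use the class PPAD (Papadimitriou, 1994).

An instance of PURE-CIRCUIT is a set of gates, each on three distinct nodes, such that every node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ under two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

PURE-CIRCUIT is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Appendix A discusses related work and the origins of our techniques.

## 3 Computational Hardness

We begin by encoding circuits as polynomial equations (Section 3.1). We then place these equations near every coordinate subspace (Section 3.2) and realize the resulting field by Markov kernels (Section 3.3). A separate construction handles two actions (Section 3.4).

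Throughout, $O(x)$ denotes a quantity of norm at most $N^cx$ for an absolute constant $c$. The constant does not depend on the projection, its rank, or the small parameters $t$ and $\eta$ introduced below.

### 3.1 A Dissipative Encoding of Circuits

**Lemma 2 (Polynomial encoding).** *From a PURE-CIRCUIT instance one can construct, in polynomial time, affine forms $\ell_v(y)=\sum_{u\ne v}a_{vu}y_u+b_v$ for $v\in[k]$ and a quadratic map $Q:\mathbb R^K\to\mathbb R^K$ with $K=2k$, such that:*

*(a) Every $y$ with $|y_v^3-\ell_v(y)|\le(1+|y_v|)/10$ for all $v$ yields a solution of the circuit.*

*(b) Every $s$ with $\|Q(s)\|_\infty\le1/10$ yields a solution of the circuit.*

*(c) $\langle s,Q(s)\rangle\le k(6k+1)^2$ for all $s\in\mathbb R^K$.*

*(d) Each coordinate has the form $Q_v=\alpha_v\beta_v+\lambda_v+c_v$, where $\alpha_v,\beta_v,\lambda_v$ are integer linear forms and $c_v\in\frac12\mathbb Z$. All coefficients are at most $6k+1$ in absolute value.*

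*Proof.* Use one variable for each node and one auxiliary variable for each NOR gate. For a PURIFY gate with input $u$ and outputs $v,w$, set
$$\ell_v=3y_u+\tfrac32,\qquad \ell_w=3y_u-\tfrac32.$$
For a NOR gate with inputs $u,v$, auxiliary variable $g$, and output $w$, set
$$\ell_g=-3y_u-3y_v-\tfrac92,\qquad \ell_w=2y_g.$$
Decode $y_v\ge1$ as 1, $y_v\le-1$ as 0, and all other values as $\bot$.

Under the hypothesis of (a), $R=\max_v|y_v|$ satisfies $R^3\le6.1R+4.6$. Thus $R<3$ and every error is below $0.4$. The maximum $R'$ over circuit nodes satisfies $R'^3\le\max\{6.4,\,3R'+1.9\}$, so $R'<2$. Moreover, $\ell_v\ge3/2$ forces $y_v\ge1$, and $\ell_v\le-3/2$ forces $y_v\le-1$.

A PURIFY gate therefore copies pure inputs. Its first output is pure when $y_u\ge0$, and its second is pure when $y_u\le0$. At a NOR gate, two zero inputs give $\ell_g\ge3/2$ and hence $y_w\ge1$. An input equal to one gives $y_u+y_v>-1$, so $\ell_g<-3/2$ and $y_w\le-1$. This proves (a).

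Put $h=6k+1$, write $s=(y,x)\in\mathbb R^k\times\mathbb R^k$, and define
$$Q_v(s)=\ell_v(y)-y_v(x_v+h),\qquad Q_{k+v}(s)=y_v^2-x_v-h.$$
Part (d) is immediate. Part (b) follows from (a) because $Q_v-y_vQ_{k+v}=\ell_v-y_v^3$. In $\langle s,Q(s)\rangle$ the cubic terms cancel, and $\sum_{u,v}a_{vu}y_uy_v\le6k\|y\|^2$. Therefore
$$\langle s,Q(s)\rangle\le\sum_v(b_vy_v-y_v^2)+\sum_v(-hx_v-x_v^2)\le kh^2.\qquad\square$$

### 3.2 One Vector Field for Every Dimension

**Arcs.** Choose $N\ge1100K^2$, polynomial in $K$, such that $N+1$ is a power of four. For each color $v\in[K]$, draw the arcs
$$i\to i+2v\qquad\text{and}\qquad i\to i-(2v-1)$$
whenever both endpoints lie in $[N]$. Every pair with $0<|i-j|\le2K$ carries exactly one arc.

On any $4v-1$ consecutive indices, color $v$ acts as addition of $2v$ modulo $4v-1$, which is a single cycle. Each color is therefore strongly connected. In particular, *every nonempty proper subset of $[N]$ has an outgoing arc of every color.*

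**Mediators.** Give each arc $i\to j$ a mediator $z\in[N]$ and add two undirected *links* $\{i,z\}$ and $\{j,z\}$. We call arcs and links *edges*. Appendix B.1 chooses the mediators greedily so that all edges are distinct, and every triangle containing a link consists of an arc and its own two links. Since links are not arcs, $|i-z|>2K\ge|i-j|$.

**The field.** Let $M=\operatorname{diag}(1,\dots,N)$. Define a symmetric matrix $C$ by
$$C_{ij}=C_{iz}=i-j\qquad\text{for each arc }i\to j\text{ with mediator }z,$$
with all remaining entries zero. Thus $|C_{ij}|\le|i-j|$ for all distinct $i,j$, with equality exactly on arcs.

The circuit variables are read by the linear map $\sigma=(\sigma_1,\dots,\sigma_K)$, where
$$\sigma_v(P)=\sum_{i\to j\text{ of color }v}(i-j)P_{ij}.$$
For $t>0$, define a symmetric matrix $E(P)$ supported on edges. For an arc $i\to j$ of color $v$ with mediator $z$, write $\sigma=\sigma(P)$ and set
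$$E_{ij}=t^5\lambda_v(\sigma)+t^8c_v,\qquad E_{jz}=t(j-z)\alpha_v(\sigma),\qquad E_{iz}=t\beta_v(\sigma).$$
Finally, put
$$F_0(P)=M+C\circ P,\qquad F(P)=F_0(P)+E(P). \tag{5}$$
The map $F$ is affine and does not depend on the rank of $P$. The next inequality controls $F_0$ on all Grassmannians at once.

**Lemma 3 (Global coercivity).** *Every orthogonal projection $P$ satisfies*
$$\langle[M,P],[F_0(P),P]\rangle\ge\frac{\|[M,P]\|^4}{2N^3}. \tag{6}$$

*Proof.* Let $G=\Pi_P(M)$ and $H=C\circ P$. The entries of $[M,P]$ are $(i-j)P_{ij}$, so $\|H\|\le\|[M,P]\|=\|G\|$. By equation 3, the left side of equation 6 equals
$$\langle G,G+H\rangle=\tfrac12\|G+H\|^2+\tfrac12\big(\|G\|^2-\|H\|^2\big)\ge\tfrac12\|G+H\|^2.$$
Since $H$ has zero diagonal, $\langle M,G+H\rangle=\|G\|^2$. Cauchy–Schwarz gives $\|G+H\|\ge\|G\|^2/\|M\|$, and $\|M\|^2\le N^3$. □

**Proposition 4 (Decoding at every rank).** *Let $t=N^{-c_0}$ for a sufficiently large absolute integer $c_0$. If a projection $P\notin\{0,I\}$ satisfies $\|[F(P),P]\|\le t^{10}$, then $\|Q(\sigma(P)/t^3)\|_\infty\le1/20$.*

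*Proof sketch.* Lemma 3 places $P$ near the coordinate projection of a nonempty proper set $S$. The linear part of $[F_0(P),P]$ vanishes exactly on the arcs leaving $S$. The other entries across the cut can be eliminated. Eliminating a link contributes the product $\alpha_v\beta_v$, and our choice of $C_{iz}$ makes this contribution the same whether or not the mediator lies in $S$.

Each outgoing arc of color $v$ then states that $t^8Q_v(\sigma/t^3)$ cancels a cubic term. Lemma 3 and Lemma 2(c) together show that this cubic term is much smaller than $t^8$. Every color has an outgoing arc, so every coordinate of $Q$ is small. Appendix B.2 contains the complete proof. □

### 3.3 Hardness of Finding Any Stationary Point

**Theorem 5 (Every representation dimension).** *There are an absolute constant $c$ and a polynomial time reduction from PURE-CIRCUIT to regular families with an even number $n$ of states and $\mathrm{poly}(n)$ actions, with the following property. For every $1\le d\le n-2$, every $n^{-c}$-stationary representation of dimension $d$ yields a solution of the circuit in polynomial time. The average kernel is the symmetric matrix $\frac12(I+\mathbf 1\mathbf 1^\top/n)$.*

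*Proof.* We first write the field as a sum of congruences. Split $F(X)=A+\mathcal L(X)$ into constant and linear parts, and let $\mathcal L'(X)=AX+XA+\mathcal L(X)$. By equation 3, $[\mathcal L'(P),P]=[F(P),P]$ for every projection.

On symmetric matrices we can write $\mathcal L'(X)_{ij}=\sum_{p,q}c_{ijpq}X_{pq}$, with coefficients symmetric in $(i,j)$ and in $(p,q)$. They are integer multiples of $1/\kappa$, where $\kappa=4t^{-8}$. Hence $L_{(i,p),(j,q)}=\kappa c_{ijpq}$ is a symmetric integer matrix with polynomially bounded entries. With $R_{(i,p)}=e_ie_p^\top$,
$$\sum_{\mu,\nu}L_{\mu\nu}R_\mu XR_\nu^\top=\kappa\mathcal L'(X),\qquad \sum_\mu R_\mu XR_\mu^\top=\operatorname{Tr}(X)I.$$

Let $g=1+\sum_{\mu,\nu}|L_{\mu\nu}|$. The matrix $L+gI$ is diagonally dominant. It is therefore a sum of outer products $ww^\top$: take $|L_{\mu\nu}|$ copies of $w=e_\mu+\operatorname{sign}(L_{\mu\nu})e_\nu$ for each $\mu<\nu$, and complete the diagonal with copies of $w=e_\mu$. This gives a list $B_1,\dots,B_{m'}$ of polynomial length, each of the form $R_\mu$ or $R_\mu\pm R_\nu$, such that
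$$\sum_aB_aXB_a^\top=\kappa\mathcal L'(X)+g\operatorname{Tr}(X)I.$$

We next apply the Walsh embedding used by Anonymous (2026). Let $n=N+1$, and let $U\in\mathbb R^{n\times N}$ contain the normalized nonconstant Walsh columns. They form a rational orthonormal basis of $\mathbf 1^\perp$, with entries $\pm n^{-1/2}$. Define $2m'$ actions by
$$T_{a,\pm}=\frac12I+\frac{\mathbf 1\mathbf 1^\top}{2n}\pm\frac18UB_aU^\top. \tag{7}$$
Their rows and columns sum to one. The entries of $UB_aU^\top$ are at most $2/n$ in absolute value, and $B_a$ has operator norm at most two. The family is thus regular and has the stated average.

In the basis $U$, the terms that are odd in the sign cancel, leaving
$$\mathcal T(P)=\frac14P+\frac{\kappa\mathcal L'(P)+g\operatorname{Tr}(P)I}{64m'},\qquad [\mathcal T(P),P]=\frac{\kappa}{64m'}[F(P),P].$$
Both $m'$ and $1/t$ are polynomial in $n$. For sufficiently large $c$, equation 2 shows that every $n^{-c}$-stationary representation satisfies $\|[F(P),P]\|\le t^{10}$. Proposition 4 and Lemma 2(b) then give a solution. □

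By Proposition 1, these instances have stationary points at every dimension. The entries in equation 7 are multiples of $1/(8n)$, so a dataset of $8n^2$ transitions per action realizes the instance exactly.

**Corollary 6 (Completeness).** *For even $n\ge4$, finding an $\varepsilon$-stationary representation of some dimension $1\le d\le n-2$ is PPAD-complete. The same holds with $d=1$ prescribed.*

*Proof.* Theorem 5 gives hardness. For membership we use Goldberg & Hollender (2019, Theorem 4). It states that approximating a zero of a polynomially computable, polynomially continuous tangent field on an even-dimensional sphere lies in PPAD, with the dimension part of the input.

Let $R=[e_1-e_n\ \cdots\ e_{n-1}-e_n]$. For $u\in\mathbb S^{n-2}$, put $x=Ru$ and define the rational cubic map $g$ by $Rg(u)=\mathcal T(xx^\top)x$. The field $f(u)=g(u)-\langle g(u),u\rangle u$ meets the hypotheses. Since $\|x\|\ge1$, we have $\|V(x/\|x\|)\|\le\sqrt n\,\|f(u)\|$. Normalizing and rounding an approximate zero gives an $\varepsilon$-stationary feature. □

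### 3.4 Two Actions

Theorem 5 uses many actions. Two suffice if we exclude points with a clearly unstable direction.

For a tangent field $\mathcal V$ on the Grassmannian, its linearization is the operator $J(P)=\Pi_P\,D\mathcal V(P)\,\Pi_P$ on symmetric matrices. A representation is *$\gamma$-stable* if every eigenvalue of the linearization of equation 2 has real part at most $\gamma$. For a gradient flow, this is the usual approximate second-order condition.

**Theorem 7 (Two actions).** *There is a polynomial time reduction from PURE-CIRCUIT to regular families with two actions, together with tolerances $\varepsilon,\gamma\ge1/\mathrm{poly}(n)$, such that the following hold at dimension $d=(n-1)/2$. An exactly stationary, $\gamma$-stable representation exists. Every $\varepsilon$-stationary, $\gamma$-stable representation yields a solution of the circuit in polynomial time.*

*Proof sketch.* Two actions can approximate, up to scale, any field $\Pi_P(AP+PA^\top+BPB^\top)$. We let $A$ rotate $k$ copies of $\mathbb C^2$ quickly and at different frequencies, which forces stationary subspaces to split almost exactly across these blocks. A slower gradient field makes all occupancy patterns but one unstable. At the remaining pattern, each block has a direction with a purely cubic restoring force. Weak off-diagonal blocks of $B$ couple these directions through the equations $y_v^3=\ell_v(y)$. Appendix B.3 contains the complete proof. □

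## 4 Stationarity under Gradient Structure

Let $\mathcal T^*$ be the adjoint of $\mathcal T$ on symmetric matrices, and put $\mathcal S=(\mathcal T+\mathcal T^*)/2$. The objective
$$f(P)=\tfrac12\langle P,\mathcal T(P)\rangle=\frac1{2m}\sum_a\|W_a\|^2\in[0,d/2]$$
has Riemannian gradient $\Pi_P(\mathcal S(P))$. Differentiating through the target under the whitening constraint thus replaces $\mathcal T$ by $\mathcal S$. The two operators agree when the kernels are symmetric, or when the list of actions is closed under transposition.

**Proposition 8 (Gradient structure).** *Starting from any rank-$d$ projection, repeat the step $P\leftarrow e^{\Xi/5}Pe^{-\Xi/5}$ with $\Xi=[\mathcal S(P),P]$. Within $5d/\varepsilon^2$ steps, $\|\Xi\|\le\varepsilon$. If $\mathcal T=\mathcal T^*$, then $\|V(\Phi)\|\le\varepsilon$ at that point.*

*Proof.* Along $P_\theta=e^{\theta\Xi}Pe^{-\theta\Xi}$, the derivative of $f$ at zero is $\|\Xi\|^2$. Its second derivative is $\langle P_\theta',\mathcal S(P_\theta')\rangle+\langle\mathcal S(P_\theta),P_\theta''\rangle$. The map $\mathcal S$ is a contraction in both the Frobenius and operator norms. Also $\|P_\theta'\|\le\|\Xi\|$, and $P''_\theta$ has trace norm at most $4\|\Xi\|^2$. The second derivative is therefore at most $5\|\Xi\|^2$ in absolute value. Each step increases $f$ by at least $\|\Xi\|^2/10$, and $f$ has range at most $d/2$. □

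Action conditioning is also essential. With one action, every invariant subspace of the centered kernel is stationary, and the real Schur form supplies such subspaces. In the instances of Theorem 5, discarding the action labels makes every representation stationary.

## 5 Conclusion

For centered and whitened tabular self-prediction with nonreversible dynamics, the stop-gradient turns an easy search for stationary points into a PPAD-hard one. Positivity, rapid mixing, exact predictors, and exact data do not prevent this, and neither does any nontrivial choice of representation dimension. Efficient convergence guarantees in this model therefore need further assumptions, unless PPAD is tractable.

The results are worst-case statements at inverse polynomial accuracy. They do not cover constant accuracy or encoders with unconstrained covariance. We also leave open whether two actions suffice when unstable stationary points are accepted.

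## A Extended related work

**Self-predictive dynamics.** Tang et al. (2023) introduce the model with optimal predictors and show that it conserves feature covariance. They also propose bidirectional prediction for nonsymmetric kernels, which is related to the gradient structure of Section 4. Khetarpal et al. (2024) derive the action-conditioned flow and its Lyapunov function for symmetric kernels. Arbel et al. (2026) characterize equilibria and their stability for self-distillation with a linear predictor. Our results concern the cost of finding an equilibrium by any algorithm.

**Global optimization.** The closest complexity result is that of Anonymous (2026), whose feature constraints and Walsh embedding we adopt. Their nonreversible variant also concerns the optimal value. Their extension to fixed dimensions uses anchor actions, which constrain maximizers but not other stationary points. Hillar & Lim (2013) and Lai et al. (2024) prove NP-hardness for related tensor and Grassmannian problems.

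**Equilibria of learning procedures.** PPAD-hardness is known for local equilibria of constrained min-max problems (Daskalakis et al., 2021), for performatively stable points (Anagnostides et al., 2026), and for vector fields on spheres given by circuits (Goldberg & Hollender, 2019). Equation 1 offers neither boundary constraints nor circuit gates. It is a cubic polynomial field, and one set of coefficients must serve every rank.

**Techniques.** The field $\Pi_P(M)$ is the double bracket flow of Brockett (1991). Lemma 2 uses energy-conserving quadratic terms and a shifted energy, as in the dissipative systems of Lorenz (1963). The mediators adapt second-order perturbation gadgets from Hamiltonian complexity (Kempe et al., 2006; Oliveira & Terhal, 2008). Those gadgets fix the state of the mediator, whereas ours must work on either side of an unknown cut. The sum of congruences in Theorem 5 is an integer form of Choi's (1975) representation. Appendix B.3 uses classical averaging over a fast rotation.

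## B Proofs for the Main Results

We choose the mediators (Appendix B.1), prove the decoding statement (Appendix B.2), and give the construction with two actions (Appendix B.3).

### B.1 Choice of Mediators

Start with the undirected graph of all arcs and process its at most $2KN$ arcs in order. For $i\to j$, choose an index $z$ that has served as a mediator fewer than $4K$ times and has distance at least three from both $i$ and $j$ in the current graph. Then add its two links.

At every stage, a vertex meets at most $4K$ arcs, $4K$ links as an endpoint of an arc, and $8K$ links as a mediator. The distance condition therefore excludes at most $2(1+256K^2)$ indices. The usage condition excludes at most $N/2$. Since $N\ge1100K^2$, a choice always exists.

By the distance condition, both links are new edges, and the only new triangle is $\{i,j,z\}$. These are the required properties.

### B.2 Decoding at Every Rank

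*Proof of Proposition 4.* Write $E=E(P)$ and $\sigma=\sigma(P)$. We use finitely many estimates with absolute exponents, so a single choice of $c_0$ suffices for all of them.

**Step 1: localization.** Let $S=\{i:P_{ii}>1/2\}$, let $P_S$ be its coordinate projection, and put
$$\Delta=P-P_S,\qquad r=\max\{\|\Delta\|,t^3\}.$$
Since $\Delta_{ii}^2\le P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, we have $\|\Delta\|^2\le2\|[M,P]\|^2$. Also $\sigma=\sigma(\Delta)=O(r)$. Using $r\ge t^3$,
$$E=O(tr),\qquad E_{ij}=O(t^5r+t^8)=O(t^2r^2)\ \text{ on arcs}. \tag{8}$$
Lemma 3 and Cauchy–Schwarz give
$$\|[M,P]\|^3\le2N^3\|[F_0(P),P]\|=O(t^{10}+tr)=O(tr).$$
Thus $r^3=O(tr)$, or $r=O(t^{1/2})$. In particular $|\operatorname{Tr}\Delta|<1$, so $|S|=\operatorname{rank}P$. The set $S$ is nonempty and proper.

**Step 2: equations across the cut.** Write $\Delta=Y+D$, where $Y$ contains the entries between $S$ and its complement. Let $\Sigma=I-2P_S$. By equation 4, $D=\Sigma\Delta^2$. Hence $\Delta^2$ is block diagonal and equals $Y^2+D^2$, which gives
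$$D=O(r^2),\qquad D=\Sigma Y^2+O(r^4).$$
Define the homogeneous cubic map
$$\Gamma(Y)=[C\circ Y,\Sigma Y^2]+[C\circ(\Sigma Y^2),Y].$$
Since $C\circ P_S=0$, expansion of the commutator gives, for $i\in S$ and $j\notin S$,
$$[F(P),P]_{ji}=(j-i+C_{ij})Y_{ji}+E_{ji}+[E,\Delta]_{ji}+\Gamma(Y)_{ji}+O(r^5). \tag{9}$$
The left side is at most $t^{10}\le tr^3$ in absolute value.

The integer $j-i+C_{ij}$ vanishes exactly when $i\to j$ is an arc. Call these arcs *outgoing*. For every other pair across the cut, equation 9 gives
$$Y_{ji}=\frac{E_{ji}}{i-j-C_{ij}}+O(r^2). \tag{10}$$
Let $Y_0$ be the symmetric matrix that keeps the entries of $Y$ on outgoing arcs. Equations 8 and 10 imply that $Y-Y_0$ and $\Delta-Y_0$ are both $O(tr+r^2)=O(t^{1/2}r)$. They also imply that an entry of $\Delta$ is $O(r^2)$ unless its pair is an edge across the cut.

**Step 3: elimination of the mediator.** Fix an outgoing arc $i\to j$ of color $v$ with mediator $z$. Consider
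$$[E,\Delta]_{ji}=\sum_x\big(E_{jx}\Delta_{xi}-\Delta_{jx}E_{xi}\big).$$
A term whose $E$-factor lies on an arc is $O(t^2r^3)$. A term whose $\Delta$-factor is $O(r^2)$ is $O(tr^3)$. In any remaining term, $\{i,j,x\}$ is a triangle containing a link, so $x=z$.

- If $z\notin S$, then $\Delta_{jz}=O(r^2)$. Since $C_{iz}=i-j$, equation 10 gives $\Delta_{zi}=E_{iz}/(j-z)+O(r^2)$.
- If $z\in S$, then $\Delta_{zi}=O(r^2)$. Since $C_{jz}=0$, equation 10 gives $\Delta_{jz}=E_{jz}/(z-j)+O(r^2)$.

In both cases,
$$[E,\Delta]_{ji}=\frac{E_{jz}E_{iz}}{j-z}+O(tr^3)=t^2\alpha_v(\sigma)\beta_v(\sigma)+O(tr^3).$$
Put $s=\sigma/t^3$ and $q=t^8Q(s)$, so that $q_v=t^2\alpha_v(\sigma)\beta_v(\sigma)+E_{ij}$. Equation 9 becomes
$$\Gamma(Y_0)_{ji}+q_v=O(t^{1/2}r^3)\qquad\text{on each outgoing arc of color }v. \tag{11}$$
Every color has an outgoing arc. Therefore
$$q=O(r^3). \tag{12}$$

**Step 4: coercivity of the cubic term.** We claim that
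$$\langle[M,Y_0],\Gamma(Y_0)\rangle\ge\frac{\|Y_0\|^4}{2N^3}. \tag{13}$$
For small $\theta>0$, define $P_\theta$ by
$$I-2P_\theta=\Sigma\sqrt{I-4\theta^2Y_0^2}-2\theta Y_0.$$
Since $\Sigma$ anticommutes with $Y_0$, the right side is symmetric and squares to $I$. Thus $P_\theta=P_S+\theta Y_0+O(\theta^2)$ is a projection whose part across the cut is exactly $\theta Y_0$.

Let $R_\theta=[F_0(P_\theta),P_\theta]$. The expansion in equation 9, with $E=0$, shows that its part across the cut is $\theta^3\Gamma(Y_0)+O(\theta^5)$. The identity $R_\theta=P_\theta R_\theta+R_\theta P_\theta$ bounds the norm of its block diagonal part by $2\|P_\theta-P_S\|\,\|R_\theta\|$. Hence $R_\theta=\theta^3\Gamma(Y_0)+O(\theta^4)$.

Apply Lemma 3 to $P_\theta$, divide by $\theta^4$, and let $\theta\to0$. Since $\|[M,Y_0]\|\ge\|Y_0\|$, equation 13 follows.

**Step 5: the energy bound.** Both matrices on the left of equation 13 are skew-symmetric. Substituting equation 11, and then using equation 12 and $\Delta-Y_0=O(t^{1/2}r)$, gives
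$$\begin{aligned}\langle[M,Y_0],\Gamma(Y_0)\rangle&=2\sum_{i\to j\text{ outgoing}}(j-i)Y_{ji}\,\Gamma(Y_0)_{ji}\\&=2\langle\sigma(Y_0),q\rangle+O(t^{1/2}r^4)\\&=2t^{11}\langle s,Q(s)\rangle+O(t^{1/2}r^4).\end{aligned}$$
Lemma 2(c) and equation 13 now yield $\|Y_0\|^4=O(t^{11}+t^{1/2}r^4)$.

Since $r\le\|Y_0\|+t^3+O(t^{1/2}r)$, the terms carrying $t^{1/2}$ can be absorbed. This leaves $r^4=O(t^{11})$. By equation 12,
$$Q(s)=O(r^3/t^8)=O(t^{1/4}),$$
which has norm at most $1/20$ for sufficiently large $c_0$. □

### B.3 Hardness with Two Actions

*Proof of Theorem 7.*

**Construction.** Take the forms $\ell_v$ from Lemma 2. Add unused variables with $\ell_v=0$ until $n=4k+1$ is a perfect square. The reflection exchanging $e_1$ and $\mathbf 1/\sqrt n$ is rational. Its remaining columns form a rational orthonormal basis $U$ of $\mathbf 1^\perp$.

Identify $\mathbb R^N$, where $N=4k$, with $k$ copies of $\mathbb C^2$. Let $X$ and $Z$ act on every block as
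$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$
and put $P_0=(I+Z)/2$. This projection has real rank $d=2k$. Let $\Omega$ multiply block $v$ by $\mathrm iv$. It is skew-symmetric and commutes with $X$ and $Z$. Let $G$ have blocks $G_{vu}=\operatorname{diag}(1,a_{vu})$ for $u\ne v$, and $G_{vv}=0$.

Choose $\eta=N^{-c_1}$ for a large absolute integer $c_1$, and set $\Lambda=\eta^{-5}$ and $\tau=\eta^8$. Define
$$A_0=Z-\eta^2(k-1)P_0+\frac{\eta^3}{2}\bigoplus_vb_vX,\qquad A=\Lambda\Omega+A_0,\qquad B=X+\eta G,$$
$$T_\pm=\frac12\Big(I+\frac{\mathbf 1\mathbf 1^\top}{n}+U(\tau^2A\pm\tau B)U^\top\Big).$$
The last term is $O(\tau)$, so the family is regular. Averaging over the two signs shows that equation 2 reads $\dot P=\frac{\tau^2}4\mathcal V(P)$, where
$$\mathcal V(P)=\Lambda[\Omega,P]+\mathcal V_1(P)+\tau^2\Pi_P(APA^\top),\qquad \mathcal V_1(P)=\Pi_P(A_0+BPB^\top).$$
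The last term of $\mathcal V$ and its derivative are $O(\eta^6)$. Up to $O(\eta)$ in value and derivative, $\mathcal V_1$ equals
$$\mathcal V_0(P)=\Pi_P(Z+XPX).$$
This is the Riemannian gradient of $f_0(P)=\operatorname{Tr}(ZP)+\frac12\operatorname{Tr}(PXPX)$.

Set $\gamma=\tau^2/8$, and choose an inverse polynomial $\varepsilon$ such that $\varepsilon$-stationarity implies $\|\mathcal V(P)\|\le\eta^5$. Let $\omega(P)$ be the largest real part of an eigenvalue of the linearization of $\mathcal V$. Then $\gamma$-stability means $\omega(P)\le1/2$. In Steps 1 to 3, $P$ has rank $2k$ and $\|\mathcal V(P)\|\le\eta^5$.

**Step 1: averaging.** Let $\mathcal A$ average a matrix over conjugation by $e^{\theta\Omega}$ for $0\le\theta\le2\pi$. It is the orthogonal projection onto the matrices commuting with $\Omega$. The symmetric ones among these are block diagonal and complex Hermitian.

The map $[\Omega,\cdot]$ is skew-adjoint with eigenvalues in $\mathrm i\mathbb Z$, so $\|P-\mathcal AP\|\le\|[\Omega,P]\|$. Round the eigenvalues of $\mathcal AP$ to $\{0,1\}$. This gives a nearest projection $P'=\bigoplus_vP_v$ to $\mathcal AP$, which satisfies
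$$\|P-P'\|\le2\|[\Omega,P]\|=O(1/\Lambda).$$
It has the same rank as $P$, and $\Lambda[\Omega,P]+\mathcal V_1(P')=O(\eta^5)$.

Apply $\mathcal A$ and $I-\mathcal A$ to the last equation. The map $\mathcal A$ annihilates $[\Omega,P]$ and fixes $\mathcal V_0(P')$. We obtain $\mathcal A\mathcal V_1(P')=O(\eta^5)$ and $\Lambda[\Omega,P]=O(\eta)$. Consequently
$$\|P-P'\|=O(\eta/\Lambda),\qquad [F_v,P_v]=O(\eta^5), \tag{14}$$
where the diagonal blocks of $A_0+BP'B^\top$ are
$$F_v=Z+XP_vX+\eta^2\sum_{u\ne v}\big(G_{vu}P_uG_{vu}-\operatorname{diag}(1,0)\big)+\frac{\eta^3}2b_vX.$$

Each $P_v$ is zero, the identity, or of the form
$$P_v=\begin{pmatrix}1-p_v&\bar w_v\\w_v&p_v\end{pmatrix},\qquad |w_v|^2=p_v(1-p_v).$$
In the last case,
$$[Z+XP_vX,P_v]_{21}=-4p_v\operatorname{Re}w_v-2\mathrm i\operatorname{Im}w_v. \tag{15}$$
This has modulus at least $2p_v|w_v|\ge2|w_v|^3$, and it is $O(\eta)$ by equation 14. Thus $P'$ is within $O(\eta^{1/3})$ of a coordinate projection $P''$ of rank $2k$.

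**Step 2: stability.** The linearization of $\mathcal V$ is $O(\Lambda)$-Lipschitz in $P$. By equation 14, it is within $O(\eta)$ of
$$J_0=\Lambda[\Omega,\Pi_{P'}(\cdot)]+\mathcal H(P'),$$
where $\mathcal H$ is the Riemannian Hessian of $f_0$, extended by zero on the normal space. Conjugation by $e^{\theta\Omega}$ preserves $f_0$ and fixes $P'$. The skew-adjoint and self-adjoint summands of $J_0$ therefore commute. Hence $J_0$ is normal, and the real parts of its eigenvalues are the eigenvalues of $\mathcal H(P')$.

After a perturbation of operator norm $e$, the eigenvalues of a normal operator lie in the discs of radius $e$ around the original ones (Bauer & Fike, 1960). By continuity, each connected component of this union of discs retains an eigenvalue. The largest real part thus moves by at most $2N^2e$, and
$$\omega(P)=\lambda_{\max}(\mathcal H(P''))+O(\eta^{1/3}).$$

For a tangent direction $H$ at $P''$, the geodesic is $P''+\theta H+\theta^2(I-2P'')H^2+\cdots$. Therefore
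$$\langle H,\mathcal H(P'')H\rangle=\operatorname{Tr}(HXHX)+2\operatorname{Tr}\big((Z+XP''X)(I-2P'')H^2\big).$$

- If $P''=P_0$, then $Z+XP''X=P_0$. The form equals $\operatorname{Tr}(HXHX)-\|H\|^2\le0$.
- If $P''\ne P_0$, equality of ranks gives real coordinate vectors $e\in\operatorname{range}P''$ and $e'\in\ker P''$ with $Ze=-e$ and $Ze'=e'$. Take $H=ee'^\top+e'e^\top$. The first trace is nonnegative because $H$ and $X$ have nonnegative entries. The diagonal entry of $Z+XP''X$ is at least one at $e'$ and at most zero at $e$. The form is thus at least $2=\|H\|^2$.

It follows that $\omega(P)\le1/2$ if and only if $P''=P_0$.

**Step 3: decoding.** Suppose that $P''=P_0$. Every block has complex rank one and $p_v\le2|w_v|^2$. Let $r=\max\{\eta,\max_v|w_v|\}$. Equations 14 and 15 give
$$4p_v\operatorname{Re}w_v+2\mathrm i\operatorname{Im}w_v=\eta^2\sum_ua_{vu}w_u+\frac{\eta^3}2b_v+O(\eta^2r^3).$$
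The left side has modulus at least $2|w_v|^3$, and the right side is $O(\eta^2r)$. Hence $r=O(\eta)$. Taking imaginary parts gives $\operatorname{Im}w_v=O(\eta^3)$, so $p_v=(\operatorname{Re}w_v)^2+O(\eta^4)$.

With $y_v=2\operatorname{Re}w_v/\eta$, the real parts give
$$y_v^3=\ell_v(y)+O(\eta^2).$$
Each $\operatorname{Re}w_v$ is an entry of $P'$ and can be read from $P$ with error $O(\eta^6)$. Lemma 2(a) yields a solution of the circuit.

**Step 4: existence.** Let $\delta=1/(4\sqrt N)$. The projections with $\|P-P_0\|\le\delta$ form a closed ball. Indeed, in the splitting given by $P_0$, their ranges have orthonormal bases $\binom{\sqrt{I-W^\top W}}{W}$ with $2\|W\|^2\le\delta^2$. We show that $\mathcal V$ points inward on the boundary.

Write $\Delta=P-P_0$ and $\Delta_-=(\Delta-X\Delta X)/2$. Then $Z+XPX=P-2\Delta_-$, so $\mathcal V_0(P)=-2\Pi_P(\Delta_-)$. Let $D=-Z\Delta^2$ be the block diagonal part of $\Delta$ with respect to $P_0$. Equation 4, with the two projections exchanged, gives
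$$\Pi_P(\Delta)=\Delta-(2P-I)\Delta^2=\Delta+D-2\Delta^3.$$

Taking the block diagonal part and taking the part that anticommutes with $X$ are orthogonal projections. They commute because $XZ=-ZX$, so $\langle D,\Delta_-\rangle\ge0$. Also
$$\|\Delta\|^2=-\langle Z,\Delta\rangle=-\langle Z,\Delta_-\rangle\le\sqrt N\,\|\Delta_-\|.$$
On the boundary $\|\Delta\|=\delta$, these facts give
$$\langle\Delta,\mathcal V_0(P)\rangle\le-2\|\Delta_-\|\big(\|\Delta_-\|-2\delta^3\big)\le-\delta^4/N.$$

The rotation contributes $\langle\Delta,[\Omega,P]\rangle=\langle\Delta,[\Omega,\Delta]\rangle=0$, and all other terms contribute $O(\eta)$. Thus $\mathcal V$ points strictly inward and has a zero in the ball by Brouwer's theorem. Since $\delta\le1/8$, Step 1 gives $P''=P_0$ at this zero. By Step 2 it is $\gamma$-stable. □
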